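\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\hat\theta_n^{\tau}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{\bf Weighted likelihood with Gaussian tails in GARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normal limit law of the quasi maximum likelihood estimator (QMLE) of a GARCH
model does not describe its large errors. With Student innovations, an error of
fixed size has at least polynomial probability. We remove this defect by using
the weighted likelihood of the bootstrap with zero--one weights chosen from the
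data. We need only the usual conditions for asymptotic normality: strict
stationarity, an identifiable interior parameter, and i.i.d.\ innovations with
a finite fourth moment.

For any prescribed $k_n\to\infty$ with $k_n=o(n)$, we obtain one estimator that
is asymptotically equivalent to the QMLE and whose standardized error exceeds
$x_n$ with probability $\exp\{-(1+o(1))x_n^2/2\}$ whenever $x_n\to\infty$ and
$x_n^2=o(k_n)$. A weighted bootstrap with bounded weights gives confidence
intervals whose error probability has the nominal exponent over the same range.
This range is maximal: for Student innovations, no estimator that is consistent
throughout the model has Gaussian tails for all $x_n=o(\sqrt n)$. All results
are asymptotic, for a fixed parameter and innovation law.
\end{abstract}

\section{Introduction}

We study how far into the tails the normal approximation can be made to hold
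when the parameters of a GARCH process are estimated.

\begin{defi}
A GARCH$(p,q)$ process is a solution $(X_t)_{t\in\mathbb Z}$ of
\begin{equation}\label{garch}
X_t=\sigma_t\eta_t,\qquad
\sigma_t^2=\omega_0+\sum_{i=1}^q\alpha_{0i}X_{t-i}^2+\sum_{i=1}^p\beta_{0i}\sigma_{t-i}^2 .
\end{equation}
Here $q\ge1$, $p\ge0$, $\omega_0>0$, the other coefficients are nonnegative, and
the $\eta_t$ are i.i.d.\ with mean $0$ and variance $1$.
\end{defi}

The standard estimator is the Gaussian QMLE, whose asymptotic normality is
recalled in Section 2. \citet{vz} introduced a weighted bootstrap for it, with
the aim of closing the gap between this limit theory and the actual behaviour of
the estimator. Their simulations show how wide the gap can be. In an ARCH(1)
model with parameter $(1,0.5)$ and Student innovations, some samples gave errors
above $100$. This raises a basic question. Under the classical assumptions alone,
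can one keep the limit law of the QMLE and also make large errors as rare as that
law predicts?

Several GARCH estimators have been designed for heavy tails, including least
absolute deviations \citep{py}, self-weighted likelihood \citep{ling},
tail-trimmed likelihood \citep{hill} and rank methods \citep{lm}. Their theory,
like that of \citet{hy} for the QMLE without a fourth moment, concerns
consistency and weak limits. Edgeworth expansions \citep{ci,jeong} require more
moments and have polynomial remainders. None of these results controls
exponentially small probabilities.

The closest results concern the mean of independent observations.
\citet{catoni}, for known variance, and \citet{lv}, for unknown variance, attain
the Gaussian constant with two moments, but their estimators depend on the
confidence level. \citet{dllo} attain it at many levels at once under bounded
kurtosis, and \citet{minsker} uses more than two moments. \citet{shao} proved
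Gaussian moderate deviations with two moments for the self-normalized sum, which
does not bound the error of the sample mean itself. In a GARCH model the
condition $E\eta_t^4<\infty$ gives the score only two moments. In addition, the
likelihood is not convex, large scores occur in clusters, $X_t$ may have only a
small fractional moment, and no mixing condition is assumed.

Section 3 answers the question affirmatively. We keep the weighted likelihood of
\citet{vz}, but let the weights depend on the sample. One estimator then has the
limit law of the QMLE and the corresponding Gaussian exponent at all error
probabilities $e^{-o(k_n)}$, where $k_n=o(n)$ is prescribed. We know of no such
statement under two moments even for the mean of independent observations. The
same section treats innovations without a fourth moment and bootstrap confidence
intervals.

The construction borrows three ideas. The pilot estimator is a median over
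blocks, as in \citet{ny}. The number of deleted terms is chosen by a step-up rule
of the kind introduced by \citet{bh}. Thresholds that are powers of $n/i$ for the
$i$th largest residual appear in the sorted penalties of \citet{mnw}, who obtain
deviation bounds up to constants in linear regression.

Section 4 shows that the QMLE itself does not have Gaussian tails under Student
innovations, and that no consistent estimator can dispense with the prescribed
sequence $k_n$. Section 5 concludes. All proofs are in the Appendix.

\section{GARCH models}

The parameter $\theta=(\omega,\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_p)^\top$
ranges over $\Theta\subset(0,\infty)\times[0,\infty)^{p+q}$, and $\theta_0$ is its
true value. The vector
$z_t=(X_t^2,\dots,X_{t-q+1}^2,\sigma_t^2,\dots,\sigma_{t-p+1}^2)^\top$ satisfies
\begin{equation}\label{sre}
z_t=b_t+A_tz_{t-1},
\end{equation}
where the entries of $b_t$ and $A_t$ are affine functions of $\eta_t^2$ with
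nonnegative coefficients. A strictly stationary solution exists exactly when the
top Lyapunov exponent of $(A_t)$ is negative \citep{bp}. We observe
$X_1,\dots,X_n$ from this solution.

Let $\tilde\sigma_t^2(\theta)$, $t\ge1$, be computed from
\begin{equation}\label{rec}
\tilde\sigma_t^2(\theta)=\omega+\sum_{i=1}^q\alpha_iX_{t-i}^2
+\sum_{i=1}^p\beta_i\tilde\sigma_{t-i}^2(\theta),
\end{equation}
with initial values equal to $X_1^2$ or to fixed nonnegative constants. Let
$\sigma_t^2(\theta)$ be the stationary solution of the same recursion. Put
\[
g_t(\theta)=\log\sigma_t^2(\theta),\qquad y_t(\theta)=X_t^2/\sigma_t^2(\theta),
\qquad l_t(\theta)=y_t(\theta)+g_t(\theta).
\]
A tilde always means that $\tilde\sigma_t^2$ replaces $\sigma_t^2$. The QMLE
$\hat\theta_n$ minimizes $\sum_{t=1}^n\tilde l_t$ over $\Theta$. We write
\[
D_t=\nabla g_t(\theta_0),\qquad
s_t=-\nabla l_t(\theta_0)=(\eta_t^2-1)D_t,\qquad J=ED_tD_t^\top .
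\]
The assumptions are those of \citet{fz} and \citet{vz}.
\begin{itemize}
\item[\textbf{A1:}] $\Theta$ is compact and contains $\theta_0$.
\item[\textbf{A2:}] The Lyapunov exponent is negative, and $\sum_i\beta_i<1$ on $\Theta$.
\item[\textbf{A3:}] $\eta_t^2$ has mean one and is not constant.
\item[\textbf{A4:}] If $p>0$, the polynomials $\sum_i\alpha_{0i}z^i$ and
$1-\sum_i\beta_{0i}z^i$ are coprime, $\sum_i\alpha_{0i}\ne0$ and $\alpha_{0q}+\beta_{0p}\ne0$.
\item[\textbf{A5:}] $\theta_0$ is an interior point of $\Theta$.
\item[\textbf{A6:}] $\kappa=E\eta_t^4<\infty$.
\end{itemize}

\begin{theorem}[\citealp{fz}]\label{known}
Under \textbf{A1--A6}, with $\Gamma=(\kappa-1)J^{-1}$,
\[
\sqrt n(\hat\theta_n-\theta_0)=J^{-1}n^{-1/2}\sum_{t=1}^ns_t+o_P(1)
\xrightarrow{\,d\,}N(0,\Gamma).
\]
\end{theorem}

We also use four facts established in the proofs of \citet{fz}; see also
\citet{bhk}. They need only \textbf{A1--A5}.
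\begin{itemize}
\item[\textbf{F1:}] $J=E\nabla^2l_t(\theta_0)$ is finite and positive definite.
\item[\textbf{F2:}] For every $\eps>0$, almost surely
\[
\liminf_{m\to\infty}\ \inf_{\theta\in\Theta,\,|\theta-\theta_0|\ge\eps}\
\frac1m\sum_{t=1}^m\{l_t(\theta)-l_t(\theta_0)\}>0 .
\]
\item[\textbf{F3:}] There are $s\in(0,1)$ and $d_0\ge1$ with
$E\|A_{d_0}\cdots A_1\|^s<1$ and $E\|z_0\|^s<\infty$. Here $\|\cdot\|$ is the
$\ell^1$ norm or its operator norm.
\item[\textbf{F4:}] The companion matrix $B$ of $(\beta_1,\dots,\beta_p)$ has
spectral radius below one, uniformly on $\Theta$.
\end{itemize}

\section{Weighting methods}

\subsection{Weights chosen from the data}

Fix integers $k=k_n\le n/2$ with
\begin{equation}\label{k}
k_n\to\infty,\qquad k_n/n\to0,
\end{equation}
and put $m=\lfloor n/k\rfloor$ and $r_n=1/\log m$. With $|\cdot|$ denoting the
Euclidean norm of a vector or an array, define
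\[
\Phi_t=(1+y_t)\bigl(1+|\nabla g_t|^2+|\nabla^2g_t|\bigr).
\]
This function dominates both $|\nabla l_t|$ and $|\nabla^2l_t|$, because
\[
\nabla l_t=(1-y_t)\nabla g_t,\qquad
\nabla^2l_t=y_t\nabla g_t\nabla g_t^\top+(1-y_t)\nabla^2g_t .
\]
The estimator is computed in four steps.
\begin{enumerate}
\item Divide the first $km$ observations into $k$ consecutive blocks of length
$m$, and compute the QMLE of each block separately. Let $\bar\theta_n$ be their
coordinatewise median. Put
$\Theta_n=\{\theta\in\Theta:|\theta-\bar\theta_n|_\infty\le r_n\}$, or
$\Theta_n=\Theta$ if that set is empty.
\item For $k<t\le n$ put $h_t=\max_{\theta\in\Theta_n}\tilde\Phi_t(\theta)$.
Order these numbers as $h_{(1)}\ge h_{(2)}\ge\cdots$, and let
\[
\hat\jmath=\max\bigl\{1\le i\le k:\ h_{(i)}>\sqrt{n/i}\,\bigr\},
\qquad\max\emptyset=0 .
\]
\item Let $\cD$ be the set of times of the $\hat\jmath$ largest $h_t$, with ties
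broken by time. Put $\tau_{nt}=0$ if $t\le k$ or $t\in\cD$, and $\tau_{nt}=1$
otherwise.
\item Let $\est$ be a measurable minimizer of
$\sum_{t=1}^n\tau_{nt}\tilde l_t(\theta)$ over $\Theta_n$.
\end{enumerate}
As in the weighted bootstrap, the weights act on the terms of the likelihood.
Every observation still enters the recursion (\ref{rec}).

\begin{theorem}\label{main}
Assume \textbf{A1--A6} and (\ref{k}), and put
$Q_n=n(\est-\theta_0)^\top\Gamma^{-1}(\est-\theta_0)$.
\begin{itemize}
\item[(a)] $P(\hat\jmath=0)\to1$, and $\sqrt n(\est-\hat\theta_n)\to0$ in probability.
\item[(b)] Let $x_n\to\infty$ and $x_n^2=o(k_n)$. Then
$\sqrt n(\est-\theta_0)/x_n$ satisfies the large deviation principle with speed
$x_n^2$ and rate function $u^\top\Gamma^{-1}u/2$. In particular,
\[
P(Q_n>x_n^2)=\exp\{-(1+o(1))x_n^2/2\}.
\]
\item[(c)] For every $\eps\in(0,1)$ and every sequence $\bar x_n=o(\sqrt{k_n})$
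there is a constant $C$ such that
\[
P(Q_n>x^2)\le Ce^{-(1-\eps)x^2/2}\qquad\text{for all $n$ and all }0\le x\le\bar x_n .
\]
If $k_n/\log n\to\infty$, all moments of $\sqrt n(\est-\theta_0)$ converge to
those of $N(0,\Gamma)$.
\end{itemize}
\end{theorem}

The estimator does not depend on $x_n$. For example, $k_n\sim n/\log n$ covers
all deviations from the scale of the central limit theorem up to
$x_n=\sqrt n/\log n$. One may also report $\hat\theta_n$ when
$|\hat\theta_n-\est|\le n^{-1/2}$ and $\est$ otherwise. This version equals the
QMLE with probability tending to one, and it still satisfies (b) and (c).

The threshold $\sqrt{n/i}$ has the following motivation. Any $i$ retained terms
move the standardized estimator by $O(\sqrt i)$, so about $x^2$ outliers are
needed for a deviation of size $x$. Under \textbf{A6}, the probability that so
many squared innovations are of order $\sqrt n/x$ is $e^{-Kx^2}$ with
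$K\to\infty$. This is negligible against $e^{-x^2/2}$. Large values of $D_t$ do
not obey such a bound, because they can persist. For this reason $\Phi_t$
contains $|\nabla g_t|^2$, whereas the score contains only the first power.

The same estimator has exponentially small error probabilities without
\textbf{A6}, and it does not need to know how many moments exist.

\begin{theorem}\label{heavy}
Assume \textbf{A1--A5}, (\ref{k}) and $E|\eta_t|^\nu<\infty$ for some
$2<\nu\le4$. There are $c,C>0$ such that, for all large $n$,
\[
P\bigl(|\est-\theta_0|>C(k_n/n)^{1-2/\nu}\bigr)\le e^{-ck_n}.
\]
\end{theorem}

This is the order that is minimax, at that confidence level, for the mean of
independent variables with $\nu/2$ moments \citep{dllo}.

\subsection{Weighted bootstrap}

We now add bootstrap weights $w_t$ satisfying the following condition.
\begin{itemize}
\item[\textbf{B:}] The $w_t$ are i.i.d., nonnegative, bounded and independent of
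the process, with mean $1$ and variance $1$.
\end{itemize}
For example, $w_t$ may be $0$ or $2$ with equal probabilities. Keeping
$\tau_{nt}$ and $\Theta_n$ fixed, let $\hat\theta_n^*$ minimize
$\sum_tw_t\tau_{nt}\tilde l_t$ over $\Theta_n$. For a fixed vector
$\lambda\ne0$, let $q_n(\delta)$ be the $(1-\delta)$-quantile of
$|\lambda^\top(\hat\theta_n^*-\est)|$ given the sample.

\begin{theorem}\label{boot}
Assume \textbf{A1--A6}, \textbf{B} and (\ref{k}). Let $\delta_n\to0$ with
$\log(1/\delta_n)=o(k_n)$. Then
\[
P\bigl(|\lambda^\top(\est-\theta_0)|>q_n(\delta_n)\bigr)=\delta_n^{\,1+o(1)}.
\]
Moreover, for every $\eps>0$ and $H>0$,
\[
P\left(\left|\frac{q_n(\delta_n)}
{\sqrt{2\lambda^\top\Gamma\lambda\,\log(1/\delta_n)/n}}-1\right|>\eps\right)
=O(\delta_n^H).
\]
\end{theorem}

Thus the interval $\lambda^\top\est\pm q_n(\delta_n)$ has the nominal error
exponent. Its length is the Gaussian one outside an event much rarer than
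non-coverage.

\section{Limits of the normal approximation}

We first show that some modification of the QMLE is necessary.

\begin{theorem}\label{qmle}
Under \textbf{A1--A5} there is a constant $C$ such that, for $n\ge2$,
\[
P(\hat\theta_n\in\partial\Theta)\ge\tfrac12P(\eta_1^2>Cn).
\]
\end{theorem}

For standardized Student innovations with $\nu$ degrees of freedom, the right
side has order $n^{-\nu/2}$. Hence the QMLE violates Theorem \ref{main}(b) as
soon as $x_n^2/\log n\to\infty$, and the absolute moments of
$\sqrt n(\hat\theta_n-\theta_0)$ of order above $\nu$ diverge.

Consider the ARCH(1) model of \citet{vz} with five or three degrees of freedom,
and a small fixed error size. The QMLE exceeds it with probability at least
$cn^{-5/2}$ or $cn^{-3/2}$, respectively. By Theorem \ref{heavy}, the probability
for $\est$ is eventually at most $e^{-ck_n}$ in both cases.

Theorem \ref{main} covers any prescribed range $x\le\bar x_n=o(\sqrt n)$, by a
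suitable choice of $k_n$. No estimator covers all these ranges at once.

\begin{theorem}\label{range}
Let $\check\theta_n$ be any estimator that is consistent for every parameter and
innovation law satisfying \textbf{A1--A6}. Fix one such model in which $\eta_t$
has a positive $C^1$ density $f$ with $yf'(y)/f(y)$ bounded, for example a
standardized Student density with $\nu>4$. Then, for some $\eps>0$,
\[
\frac1n\log P(|\check\theta_n-\theta_0|>\eps)\to0 .
\]
Consequently there is a sequence $x_n\to\infty$ with $x_n=o(\sqrt n)$ for which
\[
P(\sqrt n|\check\theta_n-\theta_0|>x_n)=\exp\{-o(x_n^2)\}.
\]
\end{theorem}

\section{Conclusions}

The assumptions that make the QMLE asymptotically normal also suffice for
Gaussian tails with the same covariance matrix, once a vanishing fraction of the
likelihood terms is given weight zero. This holds over every prescribed range of
moderate deviations, and in general the range has to be prescribed. The weighted
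bootstrap with bounded weights reproduces these tails.

The results have three limitations. They determine the exponent of a tail
probability, and do not assert that its ratio to the normal tail tends to one.
They are asymptotic for a fixed model; restrictions on uniform statements are
known already for the mean \citep{dllo,hmn}. Finally, we have not studied the
choice of $k_n$ or the scale of the thresholds in finite samples.

\section{Appendix}

Throughout, \textbf{A1--A5} hold. The positive constants $c,C$ depend on the
model and may change from line to line. The weights $w_t$ either satisfy
\textbf{B} or are all equal to one. Let $\F_t$ be generated by
$(\eta_u,w_u)_{u\le t}$, and put $Y_t=1+\eta_t^2$. We treat two cases together.

\emph{Case 1:} \textbf{A6} holds. Choose a nondecreasing $\varphi_0\ge1$ with
$\varphi_0(y)\to\infty$ and $EY_1^2\varphi_0(Y_1)<\infty$. Put
$\varphi(y)=\inf_{u\ge1}\varphi_0(u)\max(1,\sqrt{y/u})$. Then
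$1\le\varphi\le\varphi_0$, $\varphi$ increases to infinity, and
\begin{equation}\label{phi}
\varphi(yu)\le\varphi(y)\sqrt u\qquad(y,u\ge1).
\end{equation}
Set $a=2$ and $\psi(y)=y^2\varphi(y)$.

\emph{Case 2:} $E|\eta_t|^\nu<\infty$ with $2<\nu<4$. Set $a=\nu/2$ and
$\psi(y)=y^a$.

In both cases $E\psi(Y_1)<\infty$, and for $y,u\ge1$ we have $\psi(y)\ge y^a$ and
$\psi(yu)\le\psi(y)u^3$.

We use the inequality of \citet{freedman}: a real martingale $N$ starting at
zero, with increments bounded by $b$, satisfies
\[
P(|N|\ge y,\ \langle N\rangle\le u)\le2\exp\{-y^2/(2u+2by)\}.
\]
We also use the G\"artner--Ellis theorem, and the fact that exponentially
equivalent sequences satisfy the same large deviation principle
\citep[Theorems 2.3.6 and 4.2.13]{dz}.

\begin{lemma}\label{env}
There are a closed ball $\cB\subset\operatorname{int}\Theta$ centred at
$\theta_0$, a stationary sequence of $\F_{t-1}$-measurable variables $U_t\ge1$,
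and variables $e_t\ge0$ with the following properties, where $M_t=Y_tU_t$.
\begin{itemize}
\item[(a)] On $\cB$ we have $\Phi_t+1\le M_t$ and $|\nabla^\ell l_t|\le M_t$ for
$\ell=1,2,3$. Also $|D_t|^2\le U_t$.
\item[(b)] On $\cB$, the quantities $|\tilde\Phi_t-\Phi_t|$ and
$|\nabla^\ell(\tilde l_t-l_t)|$, $\ell=1,2$, are at most $e_t$. Moreover
$P(\sum_{t>k}e_t>1)\le Ce^{-ck}$.
\item[(c)] $V_t=\psi(Y_t)U_t^3$ is integrable, and for some $d$ we have
$E(V_{t+i}\mid\F_t)\le V_t/2+C$ for all $i\ge d$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
By \textbf{F4}, choose $\rho\in(0,1)$ such that $B^i$ and its first three
derivatives are $O(\rho^{2i})$ uniformly on $\Theta$. Put
\[
Z_t=1+\sum_{i\ge0}\rho^i\|z_{t-1-i}\|,\qquad L_t=1+\log Z_t,\qquad U_t=C_0Z_t^{s/3},
\]
where $C_0$ is a large constant. By \textbf{F3} and (\ref{sre}),
$EZ_t^s<\infty$ and $cZ_t\le Z_{t+1}\le CY_tZ_t$.

(a) We have $\sigma_t^2(\theta)=\sum_{i\ge0}\mu_{ti}$, where
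$\mu_{ti}=(B^i)_{11}(\omega+\sum_b\alpha_bX_{t-i-b}^2)$. If $p=0$, only $i=0$
occurs. Each $\mu_{ti}$ is a polynomial in $\theta$ of degree at most $i+1$ with
nonnegative coefficients. The coordinates of $\theta$ are bounded away from zero
on $\cB$, so there
\[
|\nabla^\ell\mu_{ti}|\le C(i+1)^\ell\mu_{ti},\qquad\mu_{ti}\le C\rho^iZ_t .
\]
Split the sum over $i$ at a large multiple of $L_t$. This gives
$|\nabla^\ell\sigma_t^2|\le CL_t^\ell\sigma_t^2$, and hence
$|\nabla^\ell g_t|\le CL_t^\ell$ for $\ell=1,2,3$. In particular
$y_t(\theta)\le\eta_t^2\exp(CL_t|\theta-\theta_0|)$. After shrinking $\cB$, this
is at most $C\eta_t^2Z_t^{s/6}$. Since $L_t^3\le CZ_t^{s/6}$, part (a) follows.

(b) Iterating (\ref{rec}) gives
\begin{equation}\label{init}
\sup_\Theta|\nabla^\ell(\tilde\sigma_t^2-\sigma_t^2)|\le C\rho^tZ_2,\qquad
\sup_\Theta|\nabla^\ell\sigma_t^2|\le CZ_t\qquad(\ell=0,1,2).
\end{equation}
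Both variances are bounded away from zero, and $X_t^2\le Z_{t+1}$. By the mean
value theorem we may therefore take $e_t=C\rho^t(Z_2Z_{t+1})^3$. The
Cauchy--Schwarz inequality gives $E(\sum_{t>k}e_t)^{s/6}\le C\rho^{ks/6}$, and
Markov's inequality proves (b).

(c) Fix $t$. Let $z_u^\circ=0$ for $u<t$, and let $z_u^\circ$ follow (\ref{sre})
for $u\ge t$. Then $0\le z_u^\circ\le z_u$, the sequence $z^\circ$ is independent
of $\F_{t-1}$, and
\begin{equation}\label{memory}
\sum_{b\ge0}\rho^b\|z_{t+i-1-b}-z^\circ_{t+i-1-b}\|\le\Pi_{t,i}Z_t,
\end{equation}
where
\[
\Pi_{t,i}=\rho^i+\sum_{b=1}^i\rho^{i-b}\|A_{t+b-1}\cdots A_t\| .
\]
By \textbf{F3}, $\pi_i=E\Pi_{t,i}^s\to0$. It follows that
$E(Z_{t+i}^s\mid\F_{t-1})\le\pi_iZ_t^s+EZ_0^s$. Since $Y_{t+i}$ is independent of
the past and $Z_{t+1}^s\le CV_t$, we obtain
$E(V_{t+i}\mid\F_t)\le C\pi_{i-1}V_t+C$. \hfill$\Box$

\medskip
The next lemma controls clusters of large values without any logarithmic loss.

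\begin{lemma}\label{count}
For every finite set $I$ of times, every $u\ge1$ and every $i>0$,
\begin{align}
P(\#\{t\in I:M_t>u\}\ge i)&\le\exp\{-ci+C|I|/\psi(u)\},\label{cM}\\
P(\#\{t\in I:U_t>u\}\ge i)&\le\exp\{-ci+C|I|/u^3\}.\label{cU}
\end{align}
\end{lemma}

\noindent\textbf{Proof.}
Let $y>0$ and $t'\ge t+d$. By Lemma \ref{env}(c),
\begin{align*}
E(1+V_{t'}/y\mid\F_t)&\le(1+C/y)\bigl(1+V_t/(2y)\bigr)\\
&\le(1+C/y)(3/4)^{\ind\{V_t>y\}}(1+V_t/y).
\end{align*}
If the elements of $I$ are at least $d$ apart, iteration gives
\[
E(4/3)^{\#\{t\in I:V_t>y\}}\le(1+EV_0/y)(1+C/y)^{|I|}.
\]
A general $I$ is a disjoint union of at most $d$ such sets. H\"older's
inequality then gives $E\exp(c\,\#\{t\in I:V_t>y\})\le\exp(C|I|/y)$. Now use
$\psi(M_t)\le V_t$, $U_t^3\le V_t$ and Markov's inequality. \hfill$\Box$

\begin{lemma}\label{lln}
Let $\xi_t=(w_t,\eta_t^2,\sigma_t^2(\theta_0),\nabla\sigma_t^2(\theta_0),
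\nabla^2\sigma_t^2(\theta_0))$. For every bounded continuous $f$ and every
$\eps>0$ there is $c>0$ such that, for large $n$,
\[
P\Bigl(\Bigl|\frac1n\sum_{t=1}^nf(\xi_t)-Ef(\xi_0)\Bigr|>\eps\Bigr)\le e^{-cn}.
\]
\end{lemma}

\noindent\textbf{Proof.}
A bounded continuous function lies between bounded Lipschitz functions with
arbitrarily close expectations. We may thus assume that $f$ is Lipschitz.

By (\ref{memory}), for each $i$ there is a fixed function $\xi_t^\circ$ of
$(w_t,\eta_t,\dots,\eta_{t-i})$ with
$|\xi_t-\xi_t^\circ|\le C\Pi_{t-i,i}Z_{t-i}$. Choose $H$ so large that
$P(Z_0>H)\le\eps$ and that, by (\ref{cU}), at most $\eps n$ of the variables
$Z_{t-i}$, $1\le t\le n$, exceed $H$ outside an exponentially rare event. This
choice does not depend on $i$. Then choose $i$ with $P(H\Pi_{0,i}>\eps)\le\eps$.

Apply Hoeffding's inequality in each residue class modulo $i+1$. Outside an
exponentially rare event, at most $2\eps n$ times have $H\Pi_{t-i,i}>\eps$, and
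the average of $f(\xi_t^\circ)$ is within $\eps$ of its mean. The average of
$f(\xi_t)$ is then within $C\eps$ of $Ef(\xi_0)$, where $C$ does not depend on
$\eps$. \hfill$\Box$

\begin{lemma}\label{pilot}
For large $n$, $P(|\bar\theta_n-\theta_0|_\infty>r_n/2)\le e^{-ck}$.
\end{lemma}

\noindent\textbf{Proof.}
Fix $H$. Let $\hat\theta_m(z)$ be the QMLE from $m$ observations generated from
an initial state $z$ with $\|z\|\le H$. Drive all these processes and the
stationary one by the same innovations. Their states at time $t$ differ from
$z_t$ by at most $\|A_t\cdots A_1\|(H+\|z_0\|)$, which almost surely decays
exponentially. By \textbf{F4} and (\ref{init}), so do the differences between
their fitted variances and $\sigma_t^2(\theta)$, uniformly in $z$ and $\theta$.
Also $X_t^2$ grows subexponentially, by \textbf{F3}.

The corresponding criteria therefore differ from $\sum_{t\le m}l_t(\theta)$ by at
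most one finite random variable $\Xi$, for all $m$, $z$ and $\theta$. Thus every
$\hat\theta_m(z)$ belongs to
\[
\Bigl\{\theta:\ \sum_{t\le m}l_t(\theta)\le\sum_{t\le m}l_t(\theta_0)+2\Xi\Bigr\}.
\]
This set shrinks to $\theta_0$ by \textbf{F2}. By Lemma \ref{env}(a) and the
ergodic theorem, the average Hessian eventually exceeds $J/2$ on a small fixed
ball. Taylor's formula now gives, eventually,
\[
\sup_{\|z\|\le H}|\hat\theta_m(z)-\theta_0|
\le\frac Cm\Bigl|\sum_{t\le m}s_t\Bigr|+C\sqrt{\Xi/m}.
\]
Burkholder's inequality gives $E|\sum_{t\le m}s_t|^a\le Cm$. The right side is
therefore $O_P(m^{1/a-1})=o_P(r_n)$.

By (\ref{cU}), for a large fixed $H$, at most $k/8$ blocks start from a state of
norm above $H$, except with probability $e^{-ck}$. Consider the event that a
given block starts from a state of norm at most $H$ and has estimation error
above $r_n/2$. For large $n$, its conditional probability given the past of the
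block is at most $1/8$. By Azuma's inequality, at most $k/4$ of these events
occur, except with probability $e^{-ck}$. More than half of the block estimates
are then within $r_n/2$ of $\theta_0$, and so is each coordinate of their
median. \hfill$\Box$

\medskip
We next introduce two auxiliary sequences, which occur only in the proofs. In
Case 1, let $j\to\infty$ be any integer sequence with $j\le k$, and put
$v=\sqrt{n/j}$. In Case 2, put $j=k$ and $v=C_1(n/k)^{1/a}$ with a large constant
$C_1\ge1$. In both cases
\begin{equation}\label{jv}
v\to\infty,\qquad n\le jv^a\le Cn,\qquad jv/n\le C(k/n)^{1-1/a}=o(r_n).
\end{equation}
Call a sequence of events \emph{likely} if their complements have probability at
most $e^{-cj}$ for some $c>0$ and all large $n$. Write $R_n=o_e(1)$ if
$\{|R_n|\le\eps\}$ is likely for every $\eps>0$.

\begin{lemma}\label{lin}
Let $\theta^w$ minimize $F=\sum_tw_t\tau_{nt}\tilde l_t$ over $\Theta_n$, and put
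$G^w=-\nabla F(\theta_0)$. Then $|G^w|\le Cjv$ is likely, and on a likely event
\[
n(\theta^w-\theta_0)=(J^{-1}+o_e(1))G^w .
\]
\end{lemma}

\noindent\textbf{Proof.}
By Lemmas \ref{env} and \ref{pilot}, we may work on the likely event on which
$\sum_{t>k}e_t\le1$, the set $\Theta_n$ is a cube inside $\cB$, and $\theta_0$
lies in this cube at distance at least $r_n/2$ from its boundary. On this event
$h_t\le M_t$ for all $t>k$. There are four steps.

\step{(I.) The effect of the weights.}
Put $\cT=\{k<t\le n:M_t>v\}$. By (\ref{cM}), $|\cT|<j$ is likely. Here we use
$\varphi(v)\to\infty$ in Case 1 and the choice of $C_1$ in Case 2.

Suppose that $\hat\jmath<k$. For $b\le k$, the $b$th largest retained value of
$h_t$ is at most $\{n/\min(\hat\jmath+b,k)\}^{1/2}\le\sqrt{n/b}$. Hence every set
$I$ of at most $k$ retained times satisfies
\begin{equation}\label{retained}
\sum_{t\in I}h_t\le2\sqrt{n|I|}.
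\end{equation}

In Case 1, (\ref{cM}) gives
\begin{align*}
P\bigl(\#\{t\le n:M_t>\sqrt{n/i}\}\ge i&\text{ for some }j\le i\le k\bigr)\\
&\le\sum_{i\ge j}\exp\bigl\{-ci+Ci/\varphi(\sqrt{n/k})\bigr\}.
\end{align*}
Thus $\hat\jmath<j$ is likely. Every $t\in\cD$ then has
$M_t\ge h_t>\sqrt{n/\hat\jmath}>v$. Consequently
\begin{equation}\label{DT}
\cD\subset\cT\quad\text{is likely in Case 1.}
\end{equation}

In Case 2 we have $|\cD|\le k$. If $\hat\jmath=k$ and $|\cT|<k$, every retained
$h_t$ is at most $h_{(k)}\le v$. If $\hat\jmath<k$, we use (\ref{retained}) and
$\sqrt{nk}\le kv$. In both cases it is therefore likely that
\begin{equation}\label{diff}
\sum_{t\in\cT\setminus\cD}h_t+\sum_{t\in\cD\setminus\cT}M_t\le3jv .
\end{equation}

\step{(II.) Truncated sums.}
By Lemma \ref{count}, it is likely that for all $u=1,2,4,\dots$ up to $v$,
\begin{align*}
\#\{t\le n:M_t>u\}&\le Cnu^{-a}+j\sqrt{v/u},\\
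\#\{t\le n:U_t>u\}&\le Cnu^{-3}+j\sqrt{v/u}.
\end{align*}
Indeed, the failure probabilities $\exp(-cj\sqrt{v/u})$ sum to at most
$Ce^{-cj}$. Summing over these levels and using (\ref{jv}), we get for $H\ge2$
\begin{align}
\sum_{t\le n}M_t\ind\{H<M_t\le v\}&\le CnH^{1-a}+Cjv,\label{sumM}\\
\sum_{t\le n}U_t^a\ind\{U_t\le v\}&\le Cn.\label{sumU}
\end{align}

\step{(III.) The Hessian.}
By (\ref{diff}) and Lemma \ref{env}(b), uniformly on $\Theta_n$,
\begin{equation}\label{Fder}
\nabla^\ell F=\sum_{t=k+1}^nw_t\ind\{M_t\le v\}\nabla^\ell l_t+O(jv),
\qquad\ell=1,2 .
\end{equation}
Take $\ell=2$. By Lemma \ref{env}(a) and (\ref{sumM}), evaluating the sum at
$\theta_0$ changes it by $O(nr_n)$. For a matrix $S$, write
$[S]_H=S\min(1,H/|S|)$. The sum at $\theta_0$ differs from
$\sum_{t=1}^nw_t[\nabla^2l_t(\theta_0)]_H$ by at most
\[
C\{nH^{1-a}+jv+H(k+j)\}.
\]
Lemma \ref{lln} applies to the truncated sum. Letting $H$ be large and using
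\textbf{F1}, we obtain
\begin{equation}\label{hess}
\sup_{\Theta_n}|n^{-1}\nabla^2F-J|=o_e(1).
\end{equation}

\step{(IV.) The score.}
Put $\bar s_t=s_t\ind\{M_t\le v\}$. Then $|\bar s_t|\le v$, and $\bar s_t=0$ if
$U_t>v$. Suppose that $U_t\le v$. Since $E(\eta_t^2-1)=0$ and $|D_t|^2\le U_t$,
\begin{align}
|E(\bar s_t\mid\F_{t-1})|&\le U_t^{1/2}E(Y_t\ind\{Y_t>v/U_t\}\mid\F_{t-1})
\le CU_t^av^{1-a},\label{drift}\\
E(|\bar s_t|^2\mid\F_{t-1})&\le U_tE(Y_t^2\ind\{Y_t\le v/U_t\}\mid\F_{t-1})
\le CU_t^av^{2-a}.\notag
\end{align}
By (\ref{sumU}) and (\ref{jv}), the sums of these bounds are at most $Cjv$ and
$Cjv^2$ on a likely event. Freedman's inequality shows that
$|\sum_{t>k}w_t\bar s_t|\le Cjv$ is likely. By (\ref{Fder}), so is
$|G^w|\le Cjv$.

By (\ref{hess}), it is likely that $F$ is strongly convex on $\Theta_n$. Since
$F(\theta^w)\le F(\theta_0)$, we then have
$|\theta^w-\theta_0|\le C|G^w|/n=o(r_n)$. Thus $\theta^w$ is an interior point
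and $\nabla F(\theta^w)=0$. Integrating the Hessian along the segment from
$\theta_0$ to $\theta^w$ completes the proof. \hfill$\Box$

\step{Proof of Theorem \ref{main}.}
We are in Case 1. Put $\Sigma=(\kappa-1)J$. Steps (I.)--(III.) prove part (b),
and Steps (IV.) and (V.) prove parts (a) and (c).

Write $x=x_n$. Choose $K=K_n\to\infty$ so slowly that
\begin{equation}\label{K}
j:=\lceil Kx^2\rceil\le k,\qquad
K^{-1}\log\varphi\bigl(K^{-2}\sqrt{n/k}\,\bigr)\to\infty .
\end{equation}
Then $jv\sim\sqrt K\,x\sqrt n$. Call a sequence of events \emph{negligible} if
their probabilities are $O(e^{-Hx^2})$ for every $H$. The complement of a likely
event is negligible.

\step{(I.) The retained large scores do not contribute.}
We show that, outside a negligible event,
\begin{equation}\label{score}
G^w=\sum_{t=k+1}^nw_t\bar s_t+o(x\sqrt n).
\end{equation}
By (\ref{DT}) and Lemma \ref{env}(b), it suffices to bound
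$\sum_{t\in\cT\setminus\cD}|s_t|$. Since $\theta_0\in\Theta_n$, we have
$Y_t(1+|D_t|^2)\le h_t+1\le2h_t$. Hence
\[
|s_t|\le2h_t\qquad\text{and}\qquad|s_t|\le\sqrt{2Y_th_t}.
\]
First consider the terms with $Y_t\le v/K^2$. By the second bound, the
Cauchy--Schwarz inequality and (\ref{retained}), their sum is at most
\[
(2v/K^2)^{1/2}(j\cdot2jv)^{1/2}=2jv/K=o(x\sqrt n).
\]

For the remaining terms put $i=\lceil x^2/K\rceil$. Markov's inequality gives
$nP(Y_1>v/K^2)\le CK^4j/\varphi(v/K^2)$. Because the $Y_t$ are independent,
\[
P\bigl(\#\{t\le n:Y_t>v/K^2\}\ge i\bigr)
\le\Bigl(\frac{e\,nP(Y_1>v/K^2)}i\Bigr)^i
\le\Bigl(\frac{CK^6}{\varphi(v/K^2)}\Bigr)^i .
\]
This event is negligible by (\ref{K}). Outside it there are at most $x^2/K$
remaining terms. By (\ref{retained}), their sum is at most $4x\sqrt{n/K}$. This
proves (\ref{score}).

\step{(II.) Conditional means and variances.}
For $U_t\le v$, inequality (\ref{phi}) improves (\ref{drift}) to
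\[
|E(\bar s_t\mid\F_{t-1})|\le\frac{CU_t^{3/2}}{v\varphi(v/U_t)}
\le\frac{CU_t^2}{v\varphi(v)} .
\]
By (\ref{sumU}) and (\ref{K}), on a likely event these terms sum to at most
$Cjv/\varphi(v)=o(x\sqrt n)$. Thus, outside a negligible event, the score $G^1$
for $w_t\equiv1$ satisfies
\begin{equation}\label{GN}
G^1=N+o(x\sqrt n),\qquad N=\sum_{t=k+1}^n\Delta_t,\qquad
\Delta_t=\bar s_t-E(\bar s_t\mid\F_{t-1}).
\end{equation}

We claim that
\begin{equation}\label{var}
\frac1n\langle N\rangle=\Sigma+o_e(1),\qquad
\frac1n\sum_{t=k+1}^nE(\bar s_t\bar s_t^\top\mid\F_{t-1})=\Sigma+o_e(1).
\end{equation}
In either sum, the $t$th term is $D_tD_t^\top$ times a scalar in $[0,\kappa-1]$.
This scalar vanishes if $U_t>v$. For fixed $H$, it tends to $\kappa-1$ uniformly
on $\{U_t\le H\}$. By (\ref{sumU}), the terms with $U_t>H$ have total norm at
most $Cn/H$.

On $\{U_t\le H\}$ we have $D_tD_t^\top=[D_tD_t^\top]_H$. By (\ref{cU}), it is
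likely that at most $Cn/H^3+j$ times have $U_t>H$. On a likely event, either
average therefore differs from
$(\kappa-1)n^{-1}\sum_{t=1}^n[D_tD_t^\top]_H$ by at most $C/H+o(1)$.
Lemma \ref{lln}, with $H$ large, proves (\ref{var}).

\step{(III.) Moderate deviations.}
This step is the usual argument for martingales with small jumps; compare
\citet{dembo}. Stop $N$ just before the trace of its predictable variation would
exceed $n(1+\operatorname{tr}\Sigma)$. This rule is predictable. Let $N'$ be the
resulting martingale, with increments $\Delta_t'$. By (\ref{var}), it is likely
that no stopping occurs.

Fix a vector $u$ and put $\vartheta=xu/\sqrt n$. Since
$|\vartheta^\top\Delta_t'|\le2|u|x/\sqrt j\to0$, Taylor's formula gives
\[
\Lambda(\vartheta):=\sum_t\log E(e^{\vartheta^\top\Delta_t'}\mid\F_{t-1})
=(1+o(1))\tfrac12\vartheta^\top\langle N'\rangle\vartheta
\]
uniformly over the sample space. In particular,
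$0\le\Lambda(\vartheta)\le Cx^2$. Also
$E\exp\{\vartheta^\top N'-\Lambda(\vartheta)\}=1$. Applying these two facts to
$2\vartheta$ gives $Ee^{2\vartheta^\top N'}\le e^{Cx^2}$.

By (\ref{var}), the event
$|\Lambda(\vartheta)-x^2u^\top\Sigma u/2|>\eps x^2$ is negligible. By the
Cauchy--Schwarz inequality, it contributes $o(1)$ to the expectations of both
$e^{\vartheta^\top N'}$ and $e^{\vartheta^\top N'-\Lambda(\vartheta)}$. Comparing
these two variables on its complement yields
\[
x^{-2}\log Ee^{\vartheta^\top N'}\to u^\top\Sigma u/2 .
\]
By the G\"artner--Ellis theorem, $N'/(x\sqrt n)$ satisfies the large deviation
principle with speed $x^2$ and rate $u^\top\Sigma^{-1}u/2$. So does
$N/(x\sqrt n)$, which is in particular exponentially tight. Lemma \ref{lin} and
(\ref{GN}) now show that $\sqrt n(\est-\theta_0)/x$ is exponentially equivalent
to $J^{-1}N/(x\sqrt n)$. Since $J^{-1}\Sigma J^{-1}=\Gamma$, part (b) follows.

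\step{(IV.) Equivalence with the QMLE.}
Suppose that $h_t\le M_t$ for all $t>k$, which has probability tending to one.
If $\hat\jmath\ge1$, then $\sum_{t\le n}M_t^2\ind\{M_t>\sqrt{n/k}\}>n$. This has
probability at most $E(M_0^2\ind\{M_0>\sqrt{n/k}\})\to0$. Hence
$P(\hat\jmath=0)\to1$, and
\[
G^1=\sum_{t=k+1}^ns_t+O_P(1)=\sum_{t=1}^ns_t+O_P(\sqrt k).
\]
Lemma \ref{lin} with $j=k$ and Theorem \ref{known} give part (a).

\step{(V.) The uniform bound and the moments.}
If the bound in (c) failed, $e^{(1-\eps)x^2/2}P(Q_n>x^2)$ would tend to infinity
along some pairs $(n,x)$ with $x\le\bar x_n$. Necessarily $x\to\infty$ and
$n\to\infty$ along these pairs, contradicting (b).

If $k_n/\log n\to\infty$, choose $\bar x_n$ with $\bar x_n^2/\log n\to\infty$.
Then $P(Q_n>\bar x_n^2)$ decays faster than every power of $n$, while
$Q_n\le Cn$. Together with the bound in (c), this shows that every moment of
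$Q_n$ is bounded. Convergence of moments follows from (a) and
Theorem \ref{known}. \hfill$\Box$

\step{Proof of Theorem \ref{heavy}.}
Apply Lemma \ref{lin} with $w_t\equiv1$ and $j=k$, in Case 1 if $\nu=4$ and in
Case 2 otherwise. It is likely that $|\est-\theta_0|\le Cjv/n$, and (\ref{jv})
gives the result. \hfill$\Box$

\step{Proof of Theorem \ref{boot}.}
Take $x^2=2\log(1/\delta_n)$ and choose $j$ by (\ref{K}). Put
\[
N^*=\sum_{t=k+1}^n(w_t-1)\bar s_t,\qquad
S_n=\frac1n\sum_{t=k+1}^n\bar s_t\bar s_t^\top .
\]
The entries of $\bar s_t\bar s_t^\top$ are bounded by $v^2$. By (\ref{var}), it
is likely that their conditional variances sum to at most $Cnv^2$. Since
$n/v^2=j$, Freedman's inequality and (\ref{var}) give $S_n=\Sigma+o_e(1)$.

Hoeffding's inequality, conditional on the process, now shows that
$N^*/(x\sqrt n)$ is exponentially tight under the joint law. Apply
Lemma \ref{lin} and (\ref{score}) to both $w_t$ and the constant weights. We get
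\[
\frac{\sqrt n}x(\hat\theta_n^*-\est)=\frac{J^{-1}N^*}{x\sqrt n}+R_n,
\]
where $\{|R_n|>\eps\}$ is negligible for every $\eps>0$.

Let $P^*$ denote conditional probability given the process. By Markov's
inequality and a diagonal argument, there are $\eps_n\to0$ and events $\Omega_n$,
determined by the process and with negligible complements, on which
\[
|S_n-\Sigma|\le\eps_n,\qquad P^*(|R_n|>\eps_n)\le e^{-x^2/\eps_n}.
\]
The weights are independent and bounded with variance one, and
$xv/\sqrt n\to0$. Hence, uniformly on $\Omega_n$,
\[
x^{-2}\log E^*\exp(xu^\top N^*/\sqrt n)\to u^\top\Sigma u/2 .
\]
Put $\sigma^2=\lambda^\top\Gamma\lambda$. The G\"artner--Ellis theorem, applied
along arbitrary sequences of outcomes in $\Omega_n$, gives for every $b>0$
\[
P^*\bigl(|\lambda^\top(\hat\theta_n^*-\est)|>b\sigma x/\sqrt n\bigr)
=\delta_n^{\,b^2+o(1)}
\]
uniformly on $\Omega_n$. Taking $b=1\pm\eps$ shows that
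$\sqrt n\,q_n(\delta_n)/(\sigma x)\to1$ uniformly on $\Omega_n$. This is the
second assertion.

Up to $P(\Omega_n^c)$, the non-coverage probability therefore lies between the
probabilities that $|\lambda^\top(\est-\theta_0)|$ exceeds
$(1\pm\eps)\sigma x/\sqrt n$. By Theorem \ref{main}(b), these are
$\delta_n^{(1\pm\eps)^2+o(1)}$. Let $\eps\to0$. \hfill$\Box$

\step{Proof of Theorem \ref{qmle}.}
If $\omega$ and all the $\alpha_i$ are multiplied by $b$, then
$\tilde\sigma_t^2(\theta)$ becomes $bP_t+R_t$. Here $P_t\ge\omega$ and $R_t\ge0$
do not depend on $b$. At an interior minimizer, differentiation at $b=1$ gives
\[
\sum_{t=1}^n(1-\tilde y_t)P_t/\tilde\sigma_t^2=0 .
\]
Since $0<P_t/\tilde\sigma_t^2\le1$, this implies
\[
n\ge\tilde y_nP_n/\tilde\sigma_n^2\ge c\,\eta_n^2\big/\sup_\Theta\tilde\sigma_n^4 .
\]
For $n\ge2$ the supremum is independent of $\eta_n$. By (\ref{init}), it is below
a fixed constant with probability at least $1/2$. On that event, $\eta_n^2>Cn$
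rules out an interior minimizer. \hfill$\Box$

\step{Proof of Theorem \ref{range}.}
We use the change of measure argument of \citet{bahadur}. Fix $b>1$ such that
$\theta_b=(b\omega_0,b\alpha_0,\beta_0)$ is interior to $\Theta$, and put
$\eps=|\theta_b-\theta_0|/2$.

\step{(I.) A nearby innovation law.}
For large $H$ let
\[
f_H(y)=(1-\pi)f(y)+\pi H^{-1}f(y/H),\qquad\pi=(b-1)/(H^2-1).
\]
This density has mean zero, variance $b$ and a finite fourth moment. Also
$yf_H'(y)/f_H(y)$ is bounded. The assumption on $f$ gives
$|\log f(y/H)-\log f(y)|\le C\log H$. By convexity of the Kullback--Leibler
divergence,
\[
I_H:=\int f_H\log(f_H/f)\le C\pi\log H\to0\qquad(H\to\infty).
\]

Drive (\ref{garch}), with coefficients $\theta_0$, by innovations with density
$f_H$. As $H\to\infty$, we have $f_H\to f$ in total variation, and the first
moment of $\|A_{d_0}\cdots A_1\|$ stays bounded. Its moment of order $s<1$
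therefore converges, and by \textbf{F3} it is below one for large $H$. Thus there
is a stationary solution. This solution is a GARCH process with parameter
$\theta_b$ and innovations $\eta_t/\sqrt b$, and it satisfies \textbf{A1--A6}.
Under the law $\mathbb Q$ of its observations $(X_t)_{t\ge1}$, we have
$\check\theta_n\to\theta_b$ in probability.

\step{(II.) The initial state.}
Given the same observations, two initial states $z,z'$ produce conditional
variances that differ by at most $C\rho^t\|z-z'\|$. The function
$\log\{\sigma^{-1}f_H(y/\sigma)\}$ is Lipschitz in $\log\sigma$, uniformly in
$y$. Hence the likelihood ratio for the two initial states is bounded above and
below, uniformly in $n$. The two laws of $(X_t)_{t\ge1}$ are therefore
equivalent.

Let $\mathbb Q'$ be the law under which $z_0$ has its original stationary
distribution and $\eta_1,\eta_2,\dots$ have density $f_H$. The law of
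$(X_t)_{t\ge1}$ under $\mathbb Q'$ is absolutely continuous with respect to
$\mathbb Q$. Thus $\mathbb Q'(|\check\theta_n-\theta_0|>\eps)\to1$.

\step{(III.) Change of measure.}
On the $\sigma$-field of $(z_0,\eta_1,\dots,\eta_n)$, the law of large numbers
gives $n^{-1}\log(d\mathbb Q'/dP)\to I_H$ in $\mathbb Q'$-probability. Therefore
\[
\liminf_{n\to\infty}n^{-1}\log P(|\check\theta_n-\theta_0|>\eps)\ge-I_H .
\]
Letting $H\to\infty$ shows that
$u_n=-\log P(|\check\theta_n-\theta_0|>\eps)$ is $o(n)$. Finally, take
$x_n^2=\sqrt{n(1+u_n)}$. Then $x_n\to\infty$, $x_n=o(\sqrt n)$ and
$u_n=o(x_n^2)$, which proves the last assertion. \hfill$\Box$

\end{document}
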